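\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\B}{{\mathcal B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rf}{R_{\rm fix}}
\newcommand{\Ra}{R_{\rm ad}}
\newcommand{\Ec}{E_{\rm con}}
\newcommand{\Et}{E_{\rm take}}

\begin{document}

\title{Optimal Numbers of Rounds\\ Against Cheating in Multiple-Object Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how quickly $n$ objects of equal value can be auctioned
to $k$ budget-constrained bidders without harming a bidder whose bids are seen
by the others. Kao, Qi, and Tan showed that if the budgets are equal and $k$
divides $n$, such a bidder can still win $n/k$ objects when the objects are
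sold one at a time. We allow each round to sell a batch of objects by
simultaneous first-price auctions, in which every bid names its object and
only winning bids are paid. For fixed $k$ and equal budgets, we prove that
\[
 (1+o(1))\,\frac{\ln^3 n}{12\arcsin^2(1/\sqrt{k})}
\]
rounds are necessary and sufficient to guarantee $\lfloor n/k\rfloor$ objects
against arbitrary behavior of the other bidders, if the batch sizes are fixed
in advance. If the seller adapts the batch sizes to protect one given bidder,
the leading constant drops by a factor of exactly $8/9$. Both results extend
to any fixed share of the total budget and to any permitted loss of $o(n)$
objects.
\end{abstract}

\noindent{\bf Key words.} auction theory, bidding algorithms, round
complexity, poorman games, Colonel Blotto games, lower bounds

\section{Introduction}

This paper concerns a conflict between speed and security in auctions. A
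seller with many objects would like to sell them in parallel. A bidder must
then divide his budget among them, and a rival who learns the division can
outbid him narrowly wherever it pays to do so. Selling the objects one at a
time removes this danger, but takes as many rounds as there are objects.

Kao, Qi, and Tan~\cite{KQT} analyzed both extremes for $k$ bidders with equal
budgets and $n$ objects, where $k$ divides $n$. For a single round, they gave
a randomized bidding algorithm with which each of $k-1$ bidders wins $n/k$
objects on average against an adversary who knows the algorithm. This
guarantee depends on the secrecy of the random choices. With two bidders, an
adversary who sees the actual bids can win all but one of the objects. For
$n$ rounds, they showed that the constant bid $k/n$, out of a budget of $1$,
wins $n/k$ objects whatever the other bidders know or do \cite[\S5]{KQT}.

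Later work has developed each extreme. The one-round auction is a Colonel
Blotto game; see Chen, Kao, and Lu~\cite{CKL} for position-randomized bidding
with unequal budgets, and Boix-Adser\`a, Edelman, and Jayanti~\cite{BEJ} for
equilibria with many bidders. With two bidders, the $n$-round auction is a
\emph{poorman game} in the sense of Lazarus et al.~\cite{LLPSU}. Huang,
Devanur, and Malec~\cite{HDM} analyzed the two-bidder sequential auction with
arbitrary budgets, where constant bids again secure essentially proportional
shares. Babaioff and Feige~\cite{BF} used a sequential bidding game for fair
allocation. Fikioris et al.~\cite{FKKMT} showed that a deterministic pacing
algorithm comes within $O(\sqrt n)$ of the proportional share. These
sequential results all sell one object per round. We know of no earlier
sublinear upper bound, and no growing lower bound, on the number of rounds
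needed to keep the sequential guarantee.

Our work determines this number asymptotically. The model is as follows.

\begin{itemize}
\item There are $k\ge2$ bidders with positive budgets. The disadvantaged
bidder $\B$ holds a fraction $p\in(0,1)$ of the total budget. The other $k-1$
bidders are \emph{adversaries}. Equal budgets correspond to $p=1/k$.

\item A total of $n$ objects are sold in rounds. In each round, the seller
offers a \emph{batch} of objects. Every bidder submits a nonnegative bid for
each of them, and these bids total at most his remaining budget. Each object
goes to a highest bidder, who pays his bid. Losing bids cost nothing. Our
results hold for every tie-breaking rule. (Remark: As in~\cite{KQT}, a bid
names its object. If the $n$ highest of all bids won instead, one round would
suffice.)

\item The sequence of batch sizes is the \emph{schedule}. A \emph{fixed}
schedule is announced in advance. In an \emph{adaptive} schedule, each batch
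size may depend on the earlier rounds, and the seller may cooperate with $\B$.

\item The adversaries see $\B$'s bids in each round before making their own.
They may coordinate their bids but may not transfer money. We say that $\B$
\emph{secures} $N$ objects if he wins at least $N$ whatever they do.
\end{itemize}

For an integer $\ell\ge0$, let $\Rf(n,\ell)$ and $\Ra(n,\ell)$ be the least
numbers of rounds with which $\B$ can secure $\lfloor pn\rfloor-\ell$ objects
under a fixed and an adaptive schedule, respectively. Rounds are counted in
the worst case. Throughout the paper, let
\[
 N=\lfloor pn\rfloor-\ell,\qquad h=\ell+1,\qquad
 T=\ln\frac{n+1}{h},\qquad \theta=2\arcsin\sqrt p .
\]
We prove that for fixed $k$ and $p$, as $T\to\infty$,
\[
 \Rf(n,\ell)=(1+o(1))\frac{T^3}{3\theta^2}
 \qquad\mbox{and}\qquad
 \Ra(n,\ell)=(1+o(1))\frac{8T^3}{27\theta^2}.
\]
For instance, with two equal bidders and a fixed schedule, the $n$ rounds
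of~\cite{KQT} can be reduced to $(\frac{4}{3\pi^2}+o(1))\ln^3n$ without losing
a single object, and no further. Our bidding algorithms are deterministic,
and the only feedback they use is the number of objects $\B$ has won. The
lower bounds hold on every outcome of any random choices that $\B$ makes.

The proofs treat the auction as a betting game on the fraction of the
remaining objects that $\B$ still needs. Several of the tools are borrowed.
Averaging over the two outcomes of a bid is basic to the theory of bidding
games~\cite{LLPSU}, and Avni, Henzinger, and Ibsen-Jensen~\cite{AHI} related
poorman games to biased coin tosses. Our fixed-schedule algorithm uses the
method of mixtures~\cite{Rob} in the pathwise form of game-theoretic
probability~\cite{SV}. The function $2\arcsin\sqrt z$ is the classical
variance-stabilizing transformation of the binomial distribution, and our
lower bounds use a change of measure as in the theory of large deviations.

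Section~\ref{s:fixed} gives matching bounds for fixed schedules. In
\S\ref{s:adaptive}, the same lemmas are applied to adaptive schedules.
Section~\ref{s:ext} gives two consequences and some open problems.

All asymptotic notation refers to $T\to\infty$ with $k$, $p$, and any
auxiliary constants fixed. Note that then $N/n\to p$. A prime on a state
variable marks its value after the step under discussion.

\section{The Fixed-Schedule Case}\label{s:fixed}

This section first gives a schedule and a bidding algorithm for $\B$. It then
gives a bidding algorithm for the adversaries which defeats every
substantially shorter schedule.

\subsection{$\B$'s Bidding Algorithm}\label{s:upper}

In each round, $\B$ bids the same amount $q$ on all $s$ objects of the batch.
He keeps an upper bound $W$ on the total remaining budget of all $k$ bidders.
Initially $W$ is exact. Since each object sells for at least $q$, he may set
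$W'=W-qs$. Let $x$ be his remaining budget, $a$ the number of objects he
still needs in order to reach $N$, and $m$ the number of unsold objects. Let
\[
 M=m+1,\qquad z=\frac aM,\qquad E=\frac{Mx}{W}-a .
\]
We call $E$ the \emph{surplus}. It is the number of objects beyond his need
that $\B$ could buy at the price $W/M$. Initially,
\begin{equation}\label{e:init}
 E=p(n+1)-N\ge p+\ell\ge ph .
\end{equation}
Our algorithms keep $W>0$. Since $x\le W$, the inequality $E>0$ implies
$a<M$, i.e., $a\le m$. Hence $\B$ secures $N$ objects if he keeps $E>0$ for as
long as $a\ge1$. Once $a\le0$, he bids zero.

For a batch of size $s$, let $\delta=s/(M-s)$, so that $M'=M/(1+\delta)$. If
$\B$ wins $v$ objects of the batch, then
\begin{equation}\label{e:range}
 z'-z=\frac{zs-v}{M-s}\in[-(1-z)\delta,\ z\delta].
\end{equation}
We say that $\B$ \emph{stakes} a real number $H$ if he bids
$q=(1-H/M)\,W/M$. In that case
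\[
 W'=\frac{WM'}{M}\Bigl(1+\frac{H\delta}{M}\Bigr),\qquad
 x'=\frac WM\Bigl(a'+E+\frac{Hv}{M}\Bigr).
\]
Since $v-\delta a'=v-sz'=M(z-z')$, we obtain
\begin{equation}\label{e:bet}
 E'=\frac{E+H(z-z')}{1+H\delta/M}.
\end{equation}

Call $\B$ \emph{safe} if $E>0$ and every remaining batch has size at most
$E+1$. The next lemma gives the two uses of (\ref{e:bet}).

\begin{lemma}\label{l:bet}
\begin{enumerate}
\item If $\B$ is safe, then he can secure $N$ objects.
\item Assume that $E>0$, $2s\le a$, and $|H|\le M$. Then $\B$ can stake $H$,
and $W'>0$. If moreover $X=E+H(z-z')-|H|\delta^2$ is positive, then
$E'\ge\min\{s,X\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Statement 1, $\B$ stakes $0$ while $a\ge1$. This leaves $E$ unchanged and
$W$ positive. He can afford the bids because $s\le E+1\le E+a=Mx/W$.

For Statement 2, we have $0\le q\le2W/M$, so $qs\le aW/M\le x$. Since
$2s\le a<M$, we have $\delta<1$. Thus $1+H\delta/M>0$ and $W'>0$. If $X>0$,
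then $E'>0$ by (\ref{e:bet}). If also $E'<s$, then $E'/M\le\delta$, and
$E'=E+H(z-z')-E'H\delta/M\ge X$.
\end{proof}

The following lemma finds a stake that keeps pace with an exponential
function of $z$.

\begin{lemma}\label{l:hedge}
Let $g:\mathbb R\to\mathbb R$ be a $C^2$ function with bounded first and
second derivatives, and let $\eps>0$. There are constants $\lambda_0\ge1$ and
$\eta,C>0$ with the following property. For all $z\in[0,1]$,
$\lambda\ge\lambda_0$, and $0<\delta\le\eta/\lambda$, there is a number $H$
with $|H|\le C\lambda e^{-\lambda g(z)}$ such that for all $z'$ with
$z'-z\in[-(1-z)\delta,z\delta]$,
\[
 e^{-\lambda g(z')}\le
 \exp\Bigl(-\lambda g(z)+\bigl(g'(z)^2z(1-z)+\eps\bigr)
 \frac{\lambda^2\delta^2}{2}\Bigr)+H(z-z')-|H|\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $u(t)=e^{-\lambda(g(z+t)-g(z))}$ and $A=g'(z)^2+\eps$. For $|t|\le\delta$
and $\eta\le1$,
\[
 \frac{u''(t)}{\lambda^2}
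 =\Bigl(g'(z+t)^2-\frac{g''(z+t)}{\lambda}\Bigr)u(t)
 =g'(z)^2+O(\eta+1/\lambda).
\]
This is at most $A$ if $\eta$ is small and $\lambda_0$ is large. Let
$t=z'-z$. From $(t+(1-z)\delta)(t-z\delta)\le0$, we get
$t^2\le z(1-z)\delta^2+(2z-1)\delta t$. By Taylor's theorem,
\[
 u(t)\le1+Az(1-z)\frac{\lambda^2\delta^2}{2}-H_1t,
 \qquad H_1=\lambda g'(z)-\frac{A(2z-1)\lambda^2\delta}{2}.
\]
Since $\lambda\delta\le1$, we have $|H_1|\le C\lambda$ for a constant $C$
depending only on $g$ and $\eps$. Taking $\lambda_0\ge4C/\eps$ gives
$|H_1|\delta^2\le\eps\lambda^2\delta^2/4$. As $z(1-z)\le1/4$,
\[
 u(t)\le1+\bigl(g'(z)^2z(1-z)+\eps\bigr)\frac{\lambda^2\delta^2}{2}
 -H_1t-|H_1|\delta^2 .
\]
The lemma follows with $H=H_1e^{-\lambda g(z)}$.
\end{proof}

Let $\psi(z)=2\arcsin\sqrt z$. Then $\psi(p)=\theta$ and
$\psi'(z)=1/\sqrt{z(1-z)}$. Given $\theta_1\in(0,\theta)$, multiply $\psi'$ by
a smooth cutoff which vanishes near $0$ and $1$, and integrate. This yields a
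constant $\zeta>0$ and a smooth function $g:\mathbb R\to[0,\pi]$ with bounded
derivatives such that
\begin{equation}\label{e:g}
 g(z)=0\ \mbox{ for } z\le\zeta,\qquad
 g'(z)^2z(1-z)\le1\ \mbox{ on }[0,1],\qquad g(p)>\theta_1 .
\end{equation}
The initial value $z_0$ of $z$ tends to $p$, so $g(z_0)\ge\theta_1$ for large
$T$.

\begin{lemma}\label{l:fixup}
$\Rf(n,\ell)\le(1+o(1))\,T^3/(3\theta^2)$.
\end{lemma}

\begin{proof}
Fix $c\in(0,\theta^2/2)$. It suffices to use $(1+o(1))T^3/(6c)$ rounds.
Choose $\theta_1<\theta$ and $\eps>0$ such that
\[
 \kappa=\frac{\theta\theta_1}{c}-\frac{(1+\eps)^2\theta^2}{2c}>1 .
\]
Take $g$ and $\zeta$ from (\ref{e:g}), and $\lambda_0,\eta,C$ from
Lemma~\ref{l:hedge}. Let $L_*$ be a constant which is sufficiently large in
terms of these, and assume that $T\ge2L_*$. Let
\[
 L=\ln(M/h),\qquad \Lambda=\min\{L,T/2\}.
\]
Then $L$ decreases from $T$, and $L\le2\Lambda$ whenever $L\ge0$.

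\emph{The schedule.} While $L\ge L_*$, the batch size is
\begin{equation}\label{e:schedule}
 s=\lfloor cM/\Lambda^2\rfloor .
\end{equation}
We call these the main rounds. The remaining objects are sold in batches of
size $\lceil ph/2\rceil$, the last possibly smaller. This takes $O(1)$ further
rounds. The quantity $cM/\Lambda^2=che^L/\Lambda^2$ increases with $L$ and
exceeds $h$ for $L\ge L_*$. Hence the batch sizes never increase.

A main round lowers $L$ by $\ln(1+\delta)$. The ratio of this amount to
$c/\Lambda^2$ is at least $1/2$ and tends to $1$ as $\Lambda\to\infty$. So the
number of rounds is
\[
 (1+o(1))\int_0^T\frac{\min\{u,T/2\}^2}{c}\,du=(1+o(1))\frac{T^3}{6c}.
\]
Let $V$ be the sum of $\delta^2$ over the main rounds completed so far. In a
main round,
$\delta^2\le(1+\delta)^2\frac sM\ln(1+\delta)
\le(1+\eps)\frac{c}{\Lambda^2}\ln(1+\delta)$. Therefore
\begin{equation}\label{e:V}
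 V\le(1+\eps)c\int_L^T\frac{du}{\min\{u,T/2\}^2}\le\frac{(1+\eps)c}{L}.
\end{equation}
Here the integral equals $1/L$ if $L\le T/2$, and $4(T-L)/T^2\le1/L$
otherwise.

\emph{The bids.} Let $U$ be the sum, over all integers $j$ with
$\lambda_0\le j\le\theta L/c$, of
\[
 U_j=\frac{ph}{4j^2}
 \exp\Bigl(j\bigl(g(z_0)-g(z)\bigr)-(1+\eps)\frac{j^2V}{2}\Bigr).
\]
Until he is safe, $\B$ maintains
\begin{equation}\label{e:inv}
 E\ge ph/2+U .
\end{equation}
This holds initially by (\ref{e:init}), since $\sum j^{-2}<2$.

Consider a main round in which (\ref{e:inv}) holds and $\B$ is not safe. Then
$U<E<s$. We claim that $z>\zeta$. Otherwise $g(z)=0$, and for
$j=\lfloor\theta L/c\rfloor$, (\ref{e:V}) gives
\[
 \ln(U_j/h)\ge\kappa L-\theta_1-\ln(4j^2/p)\ge L
\]
because $L_*$ is large. Then $U\ge M>s$, a contradiction. Thus
$a>\zeta M\ge2s$.

Every index $j$ in the sum satisfies
$j\delta\le(\theta L/c)(2c/\Lambda^2)\le4\theta/\Lambda\le\eta$. By
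Lemma~\ref{l:hedge} with $\lambda=j$, (\ref{e:g}), and $V'=V+\delta^2$, there
are numbers $H_j$ with $|H_j|\le CjU_j$ such that for every outcome of the
round,
\[
 U_j'\le U_j+H_j(z-z')-|H_j|\delta^2 .
\]
$\B$ stakes $H=\sum_jH_j$. Lemma~\ref{l:bet} applies because
\[
 |H|\le C\,\frac{\theta L}{c}\,s\le\frac{2C\theta}{\Lambda}M\le M .
\]
The range of $j$ can only shrink, so $E'\ge\min\{s,\ ph/2+U'\}$. Hence either
$\B$ becomes safe or (\ref{e:inv}) is preserved. If (\ref{e:inv}) still holds
after the main rounds, then $E\ge ph/2$, and $\B$ is safe as well.
\end{proof}

\subsection{The Adversaries' Bidding Algorithm}\label{s:attack}

The lemmas of this subsection apply to both kinds of schedule. Let $r$ be an
upper bound on the number of rounds.

Each adversary first sets aside a tiny positive reserve. To \emph{take} an
object, one adversary matches $\B$'s bid and adds $1/n$ of his initial
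reserve, while the others bid zero. To \emph{concede} an object, all of them
bid zero. We count a conceded object as won by $\B$ at his bid, even if that
bid is zero. This can only overestimate his winnings.

Since the adversaries see all of $\B$'s bids in a round, they can decide the
objects of the batch a few at a time. We update the state after each
decision. Let $m$ be the number of undecided objects, $a$ the number that $\B$
still needs, $x$ his remaining budget, and $y$ the adversaries' total
remaining budget without the reserves. $\B$'s bids on the undecided objects
of the current batch always total at most $x$. In all lower-bound arguments,
we use the slightly modified definitions
\[
 M=m+k,\qquad W=x+y,\qquad z=\frac aM,\qquad E=\frac{Mx}{W}-a,
 \qquad L=\ln\frac Mh .
\]
If the reserves are small enough, then initially
$0\le E\le\ell+k+2\le(k+2)h$. Also, initially $z=p+o(1)$ and
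$T\le L\le T+o(1)$.

The next lemma identifies two kinds of position in which $\B$ has lost.

\begin{lemma}\label{l:finish}
Assume that $a\ge1$ and $y>0$. If $E<0$ or $x\le y/(kr)$, then the adversaries
can hold $\B$ to fewer than $N$ objects.
\end{lemma}

\begin{proof}
If $x\le y/(kr)$, then the richest adversary has at least $rx$. He takes all
the undecided objects, at a cost of at most $x$ per round.

If $E<0$, let $P=x/a$. Then $y>(m+k-a)P$. We may assume that $a\le m$. The
adversaries take each object on which $\B$ bids at most $P$, until they have
taken $m-a+1$ objects, and concede the others. Before each such purchase they
hold more than $kP$ in total, so one of them can pay. If they take $m-a+1$
objects, at most $a-1$ are left for $\B$. Otherwise, every conceded object
costs $\B$ more than $x/a$, and he again obtains fewer than $a$.
\end{proof}

The next lemma shows that a small surplus hardly grows on average if a set of
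objects is conceded with probability $z$ and taken otherwise.

\begin{lemma}\label{l:block}
Let $b=M-a$, and assume that $y>0$ and $0\le E<b$. Consider $s$ undecided
objects of the current batch, on which $\B$'s bids total $\sigma W$. Let
$\delta=s/(M-s)$. Let $\Ec$ and $\Et$ be the surpluses that would result from
conceding all of them and from taking all of them. If $\Ec\ge0$, then
\[
 \frac1{1-\sigma}\le(1+\delta)\frac{b}{b-E}
 \qquad\mbox{and}\qquad
 z\Ec+(1-z)\Et\le E\,\frac{b}{b-E}.
\]
\end{lemma}

\begin{proof}
Note that $\sigma<1$ and $y/W=(b-E)/M$. Conceding changes neither $y$ nor $b$.
Thus
\[
 \frac{b-E}{M(1-\sigma)}=\frac{b-\Ec}{M-s}\le\frac{b}{M-s},
\]
which is the first inequality. With $F=x/W=z+E/M$,
\[
 \Ec=(M-s)\frac{F-\sigma}{1-\sigma}-a+s,\qquad
 \Et=(M-s)\frac{F}{1-\sigma}-a .
\]
Since $a-zs=z(M-s)$,
\[
 z\Ec+(1-z)\Et=(M-s)\frac{F-z}{1-\sigma}=\frac{E}{(1+\delta)(1-\sigma)} .
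\]
The second inequality now follows from the first.
\end{proof}

Let $\omega=T^{-7/4}$. The adversaries cut each batch into \emph{blocks}. The
next block consists of $\lceil\omega M\rceil$ undecided objects of the current
batch, or of all of them if fewer remain. Let $\delta_i$ be the value of
$s/(M-s)$ for the $i$-th block of the auction. Let $L_i$ be the value of $L$
after that block, so that $L_{i-1}-L_i=\ln(1+\delta_i)$. A block that does not
end a round lowers $L$ by at least $\omega$. Hence
\begin{equation}\label{e:count}
 t\le r+O(T^{11/4})\qquad\mbox{whenever }L_t\ge0 .
\end{equation}
For fixed $\eps>0$ and large $T$, we also have $\delta_i\le2\omega$ whenever
$L_{i-1}\ge\eps T$.

The adversaries aim to drive $z$ almost to $0$ while keeping the surplus
small. To do so, they assign to each block a \emph{bias} $\beta_i\ge0$ toward
conceding. Let
\[
 Y_t=\sum_{i\le t}\beta_i\delta_i,\qquad K_t=\frac12\sum_{i\le t}\beta_i^2 .
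\]
In the proof below, $Y_t$ measures the progress of $\psi(z)$ toward $0$, and
$K_t$ bounds the growth of the logarithm of the surplus.

\begin{lemma}\label{l:attack}
Fix $\eps\in(0,1)$ and $C_0>0$. Let $T$ be sufficiently large, and let
$r\le C_0T^3$. Assume that there are numbers
$\beta_1,\beta_2,\ldots\in[0,T^{-1/2}]$ such that in every play, each block
$t$ satisfies
\begin{equation}\label{e:hyp}
 Y_{t-1}<\theta+\eps\quad\Longrightarrow\quad K_t\le L_t-\eps T .
\end{equation}
Then the adversaries can hold $\B$ to fewer than $N$ objects.
\end{lemma}

\begin{proof}
Let $\mu=1/(4kC_0T^3)$. If
\begin{equation}\label{e:poor}
 a\ge1,\qquad z\le\mu,\qquad E/M\le\mu,
\end{equation}
then $x\le2\mu W$ and $y\ge W/2$. So $x\le4\mu y\le y/(kr)$, and
Lemma~\ref{l:finish} applies.

The adversaries keep an auxiliary number $Q$, initially $0$, and the potential
\[
 \Phi=\ln\frac{E+h}{h}+T^{9/8}Q^2 .
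\]
Until they can apply Lemma~\ref{l:finish}, they maintain the following after
$t$ blocks: $a\ge1$, $y>0$, $E\ge0$, $Y_{t-1}<\theta+\eps$ if $t\ge1$, and
\begin{align}
 \Phi&\le\ln(k+3)+\sum_{i\le t}\Bigl[(1+CT^{-1/2})\frac{\beta_i^2}{2}+T^{-3}
 +T^{9/8}\delta_i^2\Bigl(1+\frac{\beta_i}{\sqrt\mu}\Bigr)\Bigr],
 \label{e:phi}\\
 \psi(z)&\le\psi(z_0)-Y_t+Q+C\sum_{i\le t}\delta_i^2 .\label{e:psi}
\end{align}
Here $z_0$ is the initial value of $z$, and $C$ is a constant depending only
on $p$. These conditions hold for $t=0$.

\emph{Consequences of the conditions.} We have $0\le K_t\le L_t-\eps T$, by
(\ref{e:hyp}) if $t\ge1$ and directly if $t=0$. Thus $M\ge e^{\eps T}$, and
$\delta_i\le2\omega$ for all $i\le t+1$. Also $K_t=O(T)$, $Y_t=O(1)$,
$\sum_{i\le t}\delta_i=O(T)$, and $t=O(T^3)$ by (\ref{e:count}). Hence
\[
 \sum_{i\le t}\delta_i^2=O(T^{-3/4}),\qquad
 \sum_{i\le t}\frac{\delta_i^2\beta_i}{\sqrt\mu}
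 \le\frac{2\omega Y_t}{\sqrt\mu}=O(T^{-1/4}),
\]
with constants independent of $t$. Now (\ref{e:phi}) gives
$\Phi\le K_t+O(T^{7/8})\le L_t-\eps T/2$. Both terms of $\Phi$ are
nonnegative, so $E/M\le e^{-\eps T/2}$ and $Q=O(T^{-1/16})$. Then
(\ref{e:psi}) gives $0\le\psi(z)\le\theta-Y_t+o(1)$. In summary,
\begin{equation}\label{e:state}
 M\ge e^{\eps T},\qquad E/M\le e^{-\eps T/2},\qquad z\le\frac{1+p}{2},
 \qquad Y_t<\theta+\eps .
\end{equation}
In particular, there is a next block. Let $s$ be its size.

\emph{The next decision.} If $z\le\mu$, then (\ref{e:poor}) holds and we are
done. So assume that $z>\mu$, which implies $a\ge2$. Apply
Lemma~\ref{l:block} to the first $\min\{s,a-1\}$ objects of the block. By
(\ref{e:state}), $\ln(b/(b-E))\le T^{-3}$. If $\Ec<0$, the adversaries
concede these objects and apply Lemma~\ref{l:finish}. Otherwise
$\sigma=o(1)$, while $y/W\ge(1-p)/2-o(1)$. So the richest adversary can
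afford to take the objects, and $y$ would remain positive. If $\Et<0$, he
takes them, and Lemma~\ref{l:finish} applies. We may therefore assume that
$\Ec,\Et\ge0$. There are two cases.

Case 1: $s\ge a$. The adversaries concede the $a-1$ objects. Then $a'=1$ and
$M'\ge M/2$. By Lemma~\ref{l:block}, $E'=\Ec\le2E/\mu$. So (\ref{e:poor})
holds by (\ref{e:state}), and we are done.

Case 2: $s<a$. Write $\beta=\beta_{t+1}$, $\delta=\delta_{t+1}$, and
$w=z+\beta\sqrt{z(1-z)}$. By (\ref{e:state}), $1-w$ is bounded below by a
positive constant depending only on $p$. Let $\xi=1$ if the block is conceded
and $\xi=0$ if it is taken. Then $z'=z+(z-\xi)\delta$. Define
\[
 Q'=Q+\frac{(w-\xi)\delta}{\sqrt{z(1-z)}} .
\]
Both $z$ and $z'$ lie in $(0,(3+p)/4]$, where $\psi''$ is bounded above. So
for either value of $\xi$,
\[
 \psi(z')\le\psi(z)+\frac{(z-\xi)\delta}{\sqrt{z(1-z)}}+C\delta^2
 =\psi(z)-\beta\delta+(Q'-Q)+C\delta^2 .
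\]
This preserves (\ref{e:psi}).

The adversaries choose the value of $\xi$ with the smaller $\Phi'$. To bound
it, average over $\xi=1$ and $\xi=0$ with weights $w$ and $1-w$. The average
of $Q'^2$ is
\[
 Q^2+\frac{w(1-w)}{z(1-z)}\delta^2\le Q^2+\frac wz\delta^2
 \le Q^2+\delta^2\Bigl(1+\frac{\beta}{\sqrt\mu}\Bigr).
\]
Let $I=w\ln\frac wz+(1-w)\ln\frac{1-w}{1-z}$. By the concavity of the
logarithm and Lemma~\ref{l:block},
\begin{align*}
 w\ln(\Ec+h)+(1-w)\ln(\Et+h)&\le\ln\bigl(z\Ec+(1-z)\Et+h\bigr)+I\\
 &\le\ln(E+h)+T^{-3}+I .
\end{align*}
Finally,
\[
 I=\int_z^w\frac{w-u}{u(1-u)}\,du\le\frac{(w-z)^2}{2z(1-w)}
 =\frac{\beta^2}{2}\cdot\frac{1-z}{1-w}\le(1+CT^{-1/2})\frac{\beta^2}{2}.
\]
Thus (\ref{e:phi}) is preserved. The other conditions follow from $s<a$,
$\Ec,\Et\ge0$, and (\ref{e:state}).

Case 2 always leaves another block, and there are only finitely many objects.
Hence the adversaries eventually apply Lemma~\ref{l:finish}.
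\end{proof}

\subsection{Optimality of the Schedule}

We next choose biases that are proportional to the $\delta_i$.

\begin{lemma}\label{l:fixlow}
$\Rf(n,\ell)\ge(1-o(1))\,T^3/(3\theta^2)$.
\end{lemma}

\begin{proof}
Let $R=T^3/(3\theta^2)$. Assume that $\B$ secures $N$ objects under a fixed
schedule with $r\le R$ rounds. The numbers $\delta_i$ and $L_i$ are then known
in advance. Fix $\gamma\in(0,1/2)$. Let $\tau$ be the last index with
$L_\tau\ge\gamma T$, and let $V_t=\sum_{i\le t}\delta_i^2$. We claim that for
large $T$,
\begin{equation}\label{e:barrier}
 V_t<\frac{(1+\gamma)\theta^2}{2L_t}\qquad\mbox{for all }t\le\tau .
\end{equation}
Suppose that this fails for some $t$. Let $\eps>0$ be small in terms of
$\gamma$ and $\theta$. Set $\beta_i=(\theta+\eps)\delta_i/V_t$ for $i\le t$,
and $\beta_i=0$ for $i>t$. Then $\beta_i=O(T\omega)\le T^{-1/2}$. Since
$Y_t=\theta+\eps$, condition (\ref{e:hyp}) concerns only the blocks $i\le t$.
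For these,
\[
 K_i\le K_t=\frac{(\theta+\eps)^2}{2V_t}
 \le\frac{(1+\eps/\theta)^2}{1+\gamma}L_t\le L_t-\eps T\le L_i-\eps T,
\]
where we used $L_t\ge\gamma T$. By Lemma~\ref{l:attack}, $\B$ does not secure
$N$ objects. This contradiction proves (\ref{e:barrier}).

Let $f(u)=2\min\{u,T/2\}^2/\theta^2$, so that $\int_0^Tf(u)\,du=R$. Since
$(1-f(L_i)\delta_i)^2\ge0$,
\[
 \tau\ge2\sum_{i\le\tau}f(L_i)\delta_i-\sum_{i\le\tau}f(L_i)^2\delta_i^2 .
\]
Because $L_{i-1}-L_i\le\delta_i\le2\omega$ for $i\le\tau+1$,
\[
 \sum_{i\le\tau}f(L_i)\delta_i\ge\int_{\gamma T}^Tf(u)\,du-o(T^3)
 =(1-2\gamma^3-o(1))R .
\]
By (\ref{e:barrier}),
\[
 \sum_{i\le\tau}f(L_i)^2\delta_i^2
 =\int_0^{T/2}\frac{16u^3}{\theta^4}\sum_{i\le\tau,\ L_i\ge u}\delta_i^2\,du
 \le\int_0^{T/2}\frac{8(1+\gamma)u^2}{\theta^2}\,du=(1+\gamma)R .
\]
Thus $\tau\ge(1-\gamma-4\gamma^3-o(1))R$. By (\ref{e:count}), the same bound
holds for $r$. Since $\gamma$ is arbitrary, the lemma follows.
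\end{proof}

\begin{theorem}\label{t:fixed}
For fixed $k\ge2$ and $p\in(0,1)$, as $T\to\infty$,
\[
 \Rf(n,\ell)=(1+o(1))\frac{T^3}{3\theta^2}.
\]
In particular, with equal budgets, a single fixed schedule of
$(1+o(1))\ln^3n/(12\arcsin^2(1/\sqrt k))$ rounds lets every bidder secure
$\lfloor n/k\rfloor$ objects, which is asymptotically optimal among fixed
schedules.
\end{theorem}

\begin{proof}
Lemmas~\ref{l:fixup} and~\ref{l:fixlow} give matching bounds. The schedule in
Lemma~\ref{l:fixup} depends only on $n$, $\ell$, and $p$, so it serves all
bidders with the same share.
\end{proof}

\subsection{Deriving the Schedule}

The following informal calculation explains (\ref{e:schedule}). It is not
used in any proof. If each batch is conceded with probability $z$ and taken
otherwise, then $z$ is a martingale and $E$ is nearly one. The process
$\psi(z)$ starts near $\theta$ and has variance about $\delta^2$ per round. It
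therefore comes close to $0$ with probability roughly
$e^{-\theta^2/(2V)}$. On that event, $\B$ needs a surplus of about $M=he^L$,
up to factors polynomial in $T$, to keep covering whole batches. He starts
with a surplus of order $h$, so we need $V\le\theta^2/(2L)$ at all times.

The number of rounds is about $\int dL/\delta$, and $\delta\approx-dV/dL$. By
convexity, the best curve $V(L)$ is the taut string below $\theta^2/(2L)$
that starts from $V(T)=0$. It is a straight line until it touches the
hyperbola at $L=T/2$, and it follows the hyperbola from there on. The absolute
value of its slope is $\theta^2/(2\min\{L,T/2\}^2)$, as in
(\ref{e:schedule}).

\section{The Adaptive-Schedule Case}\label{s:adaptive}

This section determines how much the seller gains by reacting to the outcomes
of earlier rounds. The schedule in the next lemma slows down when $z$ is
small. The notation is that of \S\ref{s:upper}.

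\begin{lemma}\label{l:adup}
$\Ra(n,\ell)\le(1+o(1))\,8T^3/(27\theta^2)$.
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1)$, $\theta_1\in(0,\theta)$, and
$0<\eps<\min\{1,\theta_1\}$. Take $g$ and $\zeta$ from (\ref{e:g}). Let
\[
 \rho(z)=g(z)+\eps,\qquad G(z)=\tfrac32\bigl(\rho(z)^{2/3}-\eps^{2/3}\bigr),
 \qquad G_0=\tfrac32\bigl(\theta_1^{2/3}-\eps^{2/3}\bigr).
\]
The function $G$ is nonnegative, bounded, and smooth with bounded derivatives.
It vanishes for $z\le\zeta$, and $G'(z)^2z(1-z)\le\rho(z)^{-2/3}$ on $[0,1]$.
Also $G(z_0)\ge G_0>0$ for large $T$.

The seller keeps a counter $t$, which drops by one in each round from
\[
 t_0=\Bigl\lceil\Bigl(\frac{T+\ln(1/p)}{\kappa G_0}\Bigr)^3\Bigr\rceil .
\]
Let $D=T^{5/2}$. As soon as $M\le D$ or $E\ge M/D$, the seller \emph{closes}:
he sells the remaining objects in batches whose size is the current value of
$\lceil M/D\rceil$, the last possibly smaller. This takes at most $D+1$
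rounds, and $\B$ is safe provided that $E>0$. Before closing, the batch size
is
\[
 s=\bigl\lfloor M(\rho(z)/t)^{2/3}\bigr\rfloor .
\]
The seller can compute $z$ and $E$ from the earlier rounds.

Let $\lambda_t=\kappa t^{1/3}$ and $U=Me^{-\lambda_tG(z)}$. Until the seller
closes, $\B$ maintains $E\ge U$. Initially $U\le ph\le E$. Consider a round in
which $E\ge U$ and the seller has not closed. Then $U<M/D$, so
$\lambda_tG(z)>\ln D$. Consequently $z>\zeta$ and $t=\Omega(\ln^3T)$. In
particular, the seller closes within $t_0$ rounds. Since $M>D$ and
$t=O(T^3)$, we have $M(\rho/t)^{2/3}=\Omega(T^{1/2})$, where $\rho=\rho(z)$.
Hence, uniformly over such rounds,
\[
 \delta=(1+o(1))(\rho/t)^{2/3},\qquad \lambda_t\delta=o(1),\qquad
 M/D\le s\le a/2 .
\]

Apply Lemma~\ref{l:hedge} to $G$ with $\lambda=\lambda_{t-1}$ and with
$(1-\kappa)(\pi+1)^{-2/3}$ in place of $\eps$. Multiply the resulting
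inequality by $M'$. Using $\rho\le\pi+1$ and $\kappa^2(2-\kappa)\le\kappa$, we
obtain a number $H$ such that for every outcome of the round,
\[
 U'\le Ue^{\Delta}+H(z-z')-|H|\delta^2,
 \qquad |H|\le C\lambda_tUe^{\Delta},
\]
where
\[
 \Delta=-\ln(1+\delta)+(\lambda_t-\lambda_{t-1})G(z)
 +\frac\kappa2\Bigl(\frac t\rho\Bigr)^{2/3}\delta^2 .
\]
Each of the last two terms is at most $(\kappa/2+o(1))\delta$. So $\Delta\le0$
for large $T$, and $|H|=O(TM/D)\le M$. $\B$ stakes $H$. By Lemma~\ref{l:bet},
$E'\ge\min\{s,U'\}>0$. If $E'\ge s$, then $E'\ge M'/D$ and the seller closes.
Otherwise $E'\ge U'$.

Thus $\B$ secures $N$ objects within
$t_0+D+1=(1+o(1))T^3/(\kappa G_0)^3$ rounds. As $\kappa\to1$,
$\theta_1\to\theta$, and $\eps\to0$, the denominator tends to $27\theta^2/8$.
\end{proof}

For a matching lower bound, the adversaries use a constant bias, which
requires no knowledge of future batch sizes. The notation is that of
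\S\ref{s:attack}.

\begin{lemma}\label{l:adlow}
$\Ra(n,\ell)\ge(1-o(1))\,8T^3/(27\theta^2)$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$, and assume that $r\le(1-\gamma)8T^3/(27\theta^2)$. Let
$\eps>0$ be small in terms of $\gamma$ and $\theta$. Set
$\beta_i=\beta=3\theta/(2T)$ for all $i$. If $Y_{t-1}<\theta+\eps$, then
\[
 L_{t-1}\ge T-\sum_{i<t}\delta_i\ge T-\frac{\theta+\eps}{\beta}
 =\Bigl(\frac13-\frac{2\eps}{3\theta}\Bigr)T,
\]
and hence $L_t\ge L_{t-1}-2\omega$. By (\ref{e:count}),
\[
 K_t\le\bigl(r+O(T^{11/4})\bigr)\frac{9\theta^2}{8T^2}
 \le\frac{1-\gamma}{3}\,T+o(T).
\]
So (\ref{e:hyp}) holds for large $T$. By Lemma~\ref{l:attack}, $\B$ cannot
secure $N$ objects.
\end{proof}

\begin{theorem}\label{t:adaptive}
For fixed $k\ge2$ and $p\in(0,1)$, as $T\to\infty$,
\[
 \Ra(n,\ell)=(1+o(1))\frac{8T^3}{27\theta^2}
 =\Bigl(\frac89+o(1)\Bigr)\Rf(n,\ell).
\]
\end{theorem}

\begin{proof}
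This follows from Lemmas~\ref{l:adup} and~\ref{l:adlow} and
Theorem~\ref{t:fixed}.
\end{proof}

\section{Extensions and Open Problems}\label{s:ext}

Our theorems also determine the loss that a given number of rounds forces on
$\B$.

\begin{corollary}
Fix $k$ and $p$. Let $\ell\ge0$ be the least integer such that $\B$ can secure
$\lfloor pn\rfloor-\ell$ objects under some fixed schedule with at most $r$
rounds. As both $r$ and $n$ tend to infinity,
\[
 \ell+1=n\exp\bigl(-(1+o(1))\min\{(3\theta^2r)^{1/3},\ \ln n\}\bigr).
\]
For adaptive schedules, the same holds with $\frac32(\theta^2r)^{1/3}$ in
place of $(3\theta^2r)^{1/3}$.
\end{corollary}

\begin{proof}
Let $T_1$ be the displayed minimum. For the least $\ell$, we have
$T\le\ln(n+1)$, and so $T\le(1+o(1))T_1$ by Theorem~\ref{t:fixed}. Conversely,
fix $\gamma\in(0,1)$ and take $h=\lceil(n+1)e^{-(1-\gamma)T_1}\rceil$. Then
$T=(1-\gamma)T_1+O(1)$, and $r$ rounds eventually suffice by the same theorem.
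The adaptive case uses Theorem~\ref{t:adaptive}.
\end{proof}

The main setting of~\cite{KQT} has one adversary and $k-1$ disadvantaged
bidders. The next corollary shows that the order $\ln^3n$ is needed there as
well, so it does not come from collusion among adversaries.

\begin{corollary}
Fix $k\ge2$. Assume that the budgets are equal, that $k$ divides $n$, and that
a single adversary sees the bids of the other $k-1$ bidders. If these bidders
have algorithms that give each of them $n/k$ objects whatever the adversary
does, then the auction takes at least
\[
 (1-o(1))\,\frac{2\ln^3n}{27\arcsin^2\sqrt{1-1/k}}
\]
rounds as $n\to\infty$, even with an adaptive schedule.
\end{corollary}

\begin{proof}
Regard the $k-1$ bidders as one bidder whose bid on each object is the highest
of their bids. These bids total at most their combined remaining budget, and
a conceded object reduces that budget by the highest bid. The combined bidder
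secures $(k-1)n/k$ objects. Apply Lemma~\ref{l:adlow} with two bidders,
$p=1-1/k$, and $\ell=0$.
\end{proof}

Several problems remain open. Our bounds identify only the leading terms, and
they assume that $k$ and $p$ are fixed. It would be useful to have bounds
that are uniform when $k$ grows with $n$. We also do not know the optimal
number of rounds when the objects have distinct values. Finally, secret
random choices give the proportional share in expectation in one round for
two equal bidders~\cite{KQT}, while fully exposed bids require order $\ln^3n$
rounds. The trade-off between the number of rounds and the number of secret
random bits is not known.

\end{document}
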